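# Inexact Source MDPs Shorten the Horizon: Online and Batch Transfer under Realizability and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples transferred from source MDPs bias the solution of a target task, and the usual bounds become vacuous once the sources err about once per horizon. We show that the sources can instead be used without bias, so that their error only sets a new, smaller discount factor. We assume that the optimal action-value function lies in a known finite class $\mathcal F$ and that a standard coverage coefficient $C$ is finite. Let $H=1/(1-\gamma)$, and suppose that an unknown combination of fewer than $M$ source simulators explains all but a mass $\varepsilon$ of every target transition.

Online, we find a near-optimal policy with a number of episodes polynomial in $H$, $C$, $\log|\mathcal F|$ and $\log M$. The degree depends only on $\varepsilon H$ and the desired accuracy. Neither Bellman completeness nor resets to visited target states are needed. From $n$ independent transitions of a behavior policy, we obtain the rate $n^{-1/p}$, up to logarithms, for an explicit $p\ge2$. Whenever $p>2$, this exponent is minimax optimal up to a factor that tends to one as $C(1+\gamma\varepsilon H)$ grows. The results are statistical, and the algorithms are not computationally efficient.

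## 1 Introduction

Transfer in reinforcement learning (RL) aims to replace expensive interaction with a target task by cheap experience from source tasks. Lazaric and Restelli [10] analyzed fitted Q-iteration on transferred samples. They showed that the relevant object is the *average* MDP of the sources, and their BAT algorithm adapts the weights of this average to the current value function. Their analysis leaves two errors that more data do not remove: the transfer error and the inherent Bellman error of the function space. This raises a basic question. How much are the sources worth when no combination of them is accurate enough to solve the target?

Training on the sources does not answer it. With a per-step error $\varepsilon$, the simulation lemma bounds the normalized loss by $O(\varepsilon H)$, which says nothing when $\varepsilon H\geq1$. Recent methods remove this bias by learning a correction of low complexity [4, 12], or use a simulator for exploration in low-rank MDPs [16] or for variance reduction [8].

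Discarding the sources does not answer it either. If we only assume *realizability*, $Q^*\in\mathcal F$, batch RL can need exponentially many samples even with good coverage [7, 9]. Polynomial guarantees add Bellman completeness [5, 17], stronger coverage [19], realizable density ratios [1], or resets in the target itself [14].

We use the sources only to *choose which Bellman residuals to test*, and we run the tests on target data. Our contributions are the following.

- *Algorithmic contribution.* We build tests from trimmed means of source samples. They make errors propagate as if the discount factor were
$$\beta=\frac{\gamma\varepsilon}{1-\gamma+\gamma\varepsilon},\qquad\text{with horizon}\qquad\frac1{1-\beta}=1+\gamma\varepsilon H.\tag{1}$$
The unexplained part of the dynamics is arbitrary. It may include transitions that are impossible in every source.
- *Online guarantee.* Under realizability and coverability, for bounded $\varepsilon H$ and any fixed accuracy, polynomially many episodes suffice (Theorem 1).
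- *Batch guarantee and lower bound.* Under realizability and concentrability, with independent transitions from a behavior policy, we give asymptotically matching bounds on the exponent of the minimax rate (Theorems 2 and 3). In both protocols, transfer is in the worst case at least as hard as single-task learning with discount $\beta$ and known rewards (Lemma 2).

The closest ideas are these. Value-dependent weights and the auxiliary sample come from [10]. Using a second next state to test a residual goes back to Baird [2], and pairwise tests under realizability to BVFT [19]. The sign-flip selector of Liu et al. [11] builds tests from candidate models, under the assumption that one of them is the target. In operator splitting value iteration [15], an approximate model also yields an effective discount factor, which there governs the convergence of a planning method.

Section 2 defines the problem and Section 3 the tests. Sections 4 and 5 treat the online and batch settings, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

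## 2 Preliminaries

**Notation for MDPs.** The state space is countable and the action space is finite. No bound depends on their sizes. The target $\mathcal M_1$ has kernel $P$, initial distribution $\nu$, discount $\gamma\in(0,1)$, Bellman operator $\mathcal T$ and an optimal policy $\pi^*$. Rewards are deterministic and lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The kernel, the rewards and $\nu$ are unknown.

Policies may be randomized and history dependent. We write $d^\pi$ for the normalized discounted state-action occupancy from $\nu$, and $d_y^\pi$ for the occupancy from state $y$. The loss of a policy is $\mathcal L(\pi)=\mathbb E_\nu[V^*-V^\pi]$.

**Notation for function spaces.** $\mathcal F$ is a finite set of at least two $[0,1]$-valued functions of a state-action pair. We assume throughout that $Q^*\in\mathcal F$. For $f\in\mathcal F$, let $V_f=\max_af(\cdot,a)$, let $\pi_f$ be a greedy policy, and set
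$$v_f=V_f-V^*,\qquad e_f=f-\mathcal Tf=f-Q^*-\gamma Pv_f .$$
On a target transition $(x,a,R,Y)$, the error $\mathrm{td}(f)=f(x,a)-R-\gamma V_f(Y)$ lies in $[-1,1]$ and has conditional mean $e_f(x,a)$.

**Problem setup.** The sources $\mathcal M_2,\dots,\mathcal M_M$ have kernels $P_2,\dots,P_M$. Their rewards are not used. At a pair observed in the target, the learner may draw an *auxiliary sample* $\omega$, made of $T$ independent next states from each source.

**Definition 1 (Accuracy).** The sources are $\varepsilon_0$-accurate if, for every $v=V_f-V_g$ with $f,g\in\mathcal F$, there are weights $\lambda_m\ge0$ with sum $|\lambda|\le1$ and a number $\kappa\ge0$ such that $1-|\lambda|+2\kappa\le\varepsilon_0$ and
$$\sum_{m=2}^M\lambda_mP_m(v\in I\mid x,a)\le P(v\in I\mid x,a)+\kappa$$
for all pairs $(x,a)$ and all half-lines $I\subset\mathbb R$.

The weights are unknown and may depend on $v$. Three special cases are useful.

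- If some average of the sources is within total variation $\kappa$ of the target at every pair, then $\varepsilon_0=2\kappa$ is valid.
- If the target is an average of the sources and one arbitrary unknown MDP, then $\varepsilon_0$ can be taken as the weight of that MDP.
- The value $\varepsilon_0=1$ is always valid.

## 3 Trimmed Transfer Tests

A *design* $D$ consists of counts $T_2,\dots,T_M$ with sum at most $T$ and an integer $j\in\{0,\dots,T\}$. The set $\mathcal D$ of designs satisfies
$$\log|\mathcal D|\le\log(T+1)+\min\{T\log M,\ M\log(T+1)\}.$$

Given a function $v$, pool its values at the first $T_m$ auxiliary states of each source $m$. Discard the $j$ largest and the $j$ smallest values. Let $\hat v^D$ be the mean of the rest, or zero if nothing remains. For $\varepsilon\in(0,1]$, define
$$z^D_{f,g}(x,a,\omega)=f(x,a)-g(x,a)-\gamma(1-\varepsilon)\hat v^D,\qquad v=V_f-V_g .$$
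Then $|z^D_{f,g}|\le2$ and $z^D_{g,f}=-z^D_{f,g}$.

Let $c=1-\gamma+\gamma\varepsilon$, so that $c\beta=\gamma\varepsilon$ and $Hc=1/(1-\beta)$. We call $\varepsilon$ *admissible at level* $\eta\in(0,1/2]$ if
$$\varepsilon=1\qquad\text{or}\qquad\varepsilon\ge\varepsilon_0+5\sqrt{\log(4/\eta)/(2T)}.$$
Finally, let
$$L_t(v)(x,a)=\gamma\int_t^\infty\min\{P(v>r\mid x,a),\varepsilon\}\,dr\ \le\ P(v-t)_+(x,a).$$

**Lemma 1.** *Let $\varepsilon$ be admissible at level $\eta$, let $f\in\mathcal F$, and let $\sigma$ be a distribution on pairs. There are a design $D$ and an indicator $\chi(x,a,\omega)$, with mean at most $\eta$ under $\sigma$, such that the following holds. Put $v=v_f$, $e=e_f$, $z=z^D_{f,Q^*}$ and $h_t=(z-ct)_++2\chi$. For all $t\ge0$, all states $y$ and all $(x,a,\omega)$,*
$$(v(y)-t)_+\le H\,\mathbb E_{d_y^{\pi_f}}[h_t],\tag{2}$$
$$z\le e+ct+L_{t/\beta}(v)+2\chi,\tag{3}$$
$$e\le2ct+h_t+L_{t/\beta}(-v).\tag{4}$$
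*The same inequalities hold when $v,e,z$ are negated and $\pi_f$ is replaced by $\pi^*$.*

Expectations over pairs always include the auxiliary sample.

**Remark (How the horizon shrinks).** By (2), an error larger than $t$ in $V_f$ leads to pairs where $z>ct$. Suppose that the residual of $f$ averages to zero on those pairs. Then (3) shows that the error must exceed $t/\beta$ at some of their successors. Errors are at most one, so this can repeat only about $\log(1/t)/\log(1/\beta)$ times. The residual of $Q^*$ is zero on every set, so wrong sources can weaken a test but cannot bias it.

## 4 Online Trimmed Transfer Algorithm

The learner runs episodes that start from $\nu$ and decides when each one ends. We use the coverability condition of [17].

**Assumption 1.** For each time $i$ there is an unknown distribution $\mu_i$ such that, under every policy, the law of the state-action pair at time $i$ is at most $C\mu_i$.

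Fix an accuracy $\Delta\in(0,1)$. Let $t_j=\Delta(1-\beta)\beta^{-j}/8$, and let
$$k=\left\lceil\frac{\log\big(8/(\Delta(1-\beta))\big)}{\log(1/\beta)}\right\rceil,$$
so that $t_k\ge1$. Set
$$G=\lceil16CH/\Delta\rceil,\quad S=3kGH^{k+1},\quad N=\lceil16CS/\Delta\rceil,\quad\Lambda=SN^k,\quad\eta=\frac{\Delta}{64k\Lambda}.$$
Let $T$ be the least positive integer for which $\varepsilon$ is admissible at level $\eta$.

**Episodes.** For a distribution $q$ on $\mathcal F$, a *$q$-episode* starts at $y_0\sim\nu$ and has stages $j=0,\dots,k-1$. Stage $j$ proceeds as follows.

1. Draw $N^j$ functions independently from $q$. Let $\phi_j$ be the first one that maximizes $V_f(y_j)$.
2. Follow $\pi_{\phi_j}$, ending the stage after each transition with probability $1-\gamma$.
3. Record the last transition $(x_j,a_j,R_j,y_{j+1})$ and an auxiliary sample $\omega_j$ at $(x_j,a_j)$.

Given $y_j$ and $\phi_j$, the recorded pair has law $d_{y_j}^{\pi_{\phi_j}}$.

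**Tests.** Choose $j<k$, put $m=N^{j+1}$, and choose functions $g,f_1,\dots,f_m$, designs $D_1,\dots,D_m$ and an index $i\le m$. The associated test is the indicator that $i$ is the first index $l$ maximizing $z^{D_l}_{f_l,g}$ and that this maximum exceeds $ct_j$. Let $\mathcal W$ be the set of these tests.

With expectations over a $q$-episode and $\psi_t(r)=(r-t)_+-(-r-t)_+$, define
$$\mathcal E_q(f)=\max_{j<k,\;w\in\mathcal W}\big|\mathbb E[w(x_j,a_j,\omega_j)\,\mathrm{td}_j(f)]\big|,$$
$$\Gamma_q(g,f)=\sum_{j=0}^1\mathbb E\,\psi_{t_j}\big(V_g(y_j)-V_f(y_j)\big),$$
$$\ell_q(f)=\Lambda\,\mathcal E_q(f)+HG\;\mathbb E_{g\sim q}\Gamma_q(g,f).$$

> **Online Trimmed Transfer (OTT)**
>
> Start with $q_1$ uniform on $\mathcal F$. For rounds $i=1,\dots,n_1$:
> 1. Run $n_0$ independent $q_i$-episodes.
> 2. Compute $\hat\ell_i$ by replacing the episode expectations in $\ell_{q_i}$ with sample means.
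> 3. Obtain $q_{i+1}$ by an exponential-weights update with loss $\hat\ell_i$.
>
> Return the policy $\hat\pi$ that draws $i$ uniformly, draws $f\sim q_i$, and follows $\pi_f$.

**Theorem 1.** *Suppose that $Q^*\in\mathcal F$, Assumption 1 holds, and the sources are $\varepsilon_0$-accurate. Let $\varepsilon\in(\varepsilon_0,1)$ or $\varepsilon=1$, and let $\delta\in(0,1)$. Given these parameters, with $n_0,n_1$ chosen as in Appendix B, OTT satisfies $\mathcal L(\hat\pi)\le\Delta$ with probability at least $1-\delta$. It uses at most*
$$H^{Kk^2}\Big(\frac{2kC}{\Delta}\Big)^{Kk}\log^2\frac{|\mathcal F||\mathcal D|}{\delta}$$
*target episodes, each of mean length $kH$, where $K$ is an absolute constant.*

**Remark 1 (Analysis of the bound).** By (1),
$$k\le\big\lceil(1+\varepsilon H)\log\big(8(1+\varepsilon H)/\Delta\big)\big\rceil.$$
Suppose that $\varepsilon_0\le s/H$, and take $\varepsilon=\min\{1,(s+1)/H\}$. Then $k$ is bounded in terms of $s$ and $\Delta$ alone, and $T=O(H^2\log(1/\eta))$. For every fixed $s$ and $\Delta$, the bound is therefore polynomial in $H$, $C$, $\log|\mathcal F|$ and $\log M$. This includes large $s$, where most trajectories may contain a transition that no source can produce.

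**Remark 2 (Comparison to other methods).** When $\varepsilon H<1$, training in an average MDP with per-step total variation error $\varepsilon$ guarantees loss $O(\varepsilon H)$. OTT reaches $\Delta=16(\varepsilon H)^j$ with $k\le j$, for any $j$. Mhammedi et al. [14] obtain a fully polynomial bound under realizability and coverability by resetting the true environment. OTT replaces these resets with inexact sources, at the price of a degree that grows with $1/\Delta$.

**Remark 3 (Exploration).** The useful tests depend on $Q^*$, but exploration does not need it, because maximizing $V_f(y)$ also maximizes $v_f(y)$. This detects overestimation. Underestimation is controlled through the antisymmetry of $\Gamma_q$. Exponential weights with optimism and decoupling appear in [20], and antisymmetric games in [6].

## 5 Trimmed Tournament Transfer Algorithm

The learner now receives $n\ge2$ independent target transitions whose pairs have law $\mu$.

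**Assumption 2.** The distribution $\mu$ equals $d^{\pi_b}$ for an unknown policy $\pi_b$, and $d^\pi\le C\mu$ for every policy $\pi$.

> **Trimmed Tournament Transfer (TTT)**
>
> 1. Draw an auxiliary sample $\omega_l$ at each observed pair $(x_l,a_l)$.
> 2. Form every nonempty set $I=\{l:z^D_{g,g'}(x_l,a_l,\omega_l)>\tau\}$, over $g,g'\in\mathcal F$, $D\in\mathcal D$, $\varepsilon\in\{1/T,2/T,\dots,1\}$ and $\tau\in\mathbb R$.
> 3. Return the greedy policy $\hat\pi$ of a minimizer $\hat f\in\mathcal F$ of the score $\max_I|I|^{-1/2}\big|\sum_{l\in I}\mathrm{td}_l(f)\big|$.

**Theorem 2.** *Suppose that $Q^*\in\mathcal F$, Assumption 2 holds, and the sources are $\varepsilon_0$-accurate. Fix any $\varepsilon\in\{1/T,\dots,1\}$ that is admissible at level $1/n$, and let*
$$\Theta=\frac{C}{1-\beta},\qquad p=\max\Big\{2,\ 1+\frac{\log(22\,\Theta)}{\log(1/\beta)}\Big\}.$$
*With probability at least $1-\delta$,*
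$$\mathcal L(\hat\pi)\le\frac{46}{1-\beta}\left(\frac{CH^2}{n}\log\frac{4nT|\mathcal F|^2|\mathcal D|}{\delta}\right)^{1/p}.$$

**Remark 1 (Analysis of the bound).** There is no additive transfer error and no inherent Bellman error. The exponent is $p=2$ when $\gamma\varepsilon H\le1/(22C)$. When $s=\gamma\varepsilon H$ is large, $p$ is about $s\log(Cs)$.

**Remark 2 (Comparison to single-task learning).** TTT knows neither $\varepsilon_0$ nor $C$. Since $\varepsilon=1$ is always admissible, arbitrary sources leave intact the exponent obtained with $\beta=\gamma$, which is about $H\log(CH)$. Their only cost is the term $\log(T|\mathcal D|)$.

**Remark 3 (Auxiliary samples).** The bound for BAT [10] contains an additive term of order $T^{-1/2}$. Here that quantity is added to $\varepsilon_0$ instead. For fixed problem parameters and $\varepsilon_0>0$, taking $T=\lceil\log^3n\rceil$ gives the rate $n^{-1/p}$ up to logarithms, with $p$ evaluated at $\varepsilon_0$. The two results have different scopes: BAT is efficient, allows approximation error, and measures similarity on average over $\mu$.

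## 6 Limits of Transfer

The reduction from $\gamma$ to $\beta$ is the most that accuracy alone can provide.

**Lemma 2.** *In either protocol, a learner for discount $\gamma$ with one known $\varepsilon$-accurate source yields a learner for single-task problems with discount $\beta$ and known rewards. The loss, $C$, $|\mathcal F|$ and the number of episodes or transitions are unchanged.*

In the batch protocol we turn this reduction into an explicit bound.

**Theorem 3.** *Let $\gamma\in(0,1)$, $\varepsilon\in(0,1]$ and $C\ge32$. Let $\Theta=C/(1-\beta)$, and let $\theta\in(0,1/12]$ satisfy $\theta\Theta\ge512$. Put*
$$p_\theta=(1-7\theta)\Big(1+\frac{\log(\theta\Theta/256)}{\log(1/\beta)}\Big).$$
*For each $n$ there are a class with $|\mathcal F|=2$, a known source, and a finite family of targets with common known rewards. Each target satisfies $Q^*\in\mathcal F$, Assumption 2 and $P\ge(1-\varepsilon)P_2$. Every learner given $n$ independent transitions has, on some target,*
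$$\mathbb E\,\mathcal L(\hat\pi)\ge\frac{\theta(1-\beta)\beta^5}{128}\,(4n)^{-1/p_\theta}.$$

**Remark (Sharpness).** Suppose that $p>2$ and $\log\Theta\ge12$, and take $\theta=1/\log\Theta$. Then
$$p_\theta\ge p\,\Big(1-O\Big(\frac{\log\log\Theta}{\log\Theta}\Big)\Big),$$
uniformly in $\gamma$ and $\varepsilon$. Theorems 2 and 3 thus determine the minimax exponent asymptotically, including its leading constant. The case $\varepsilon=1$ covers single-task learning. Hiding state types from the function class is the method of [7, 9]. Our construction arranges these types so that the exponent matches.

## 7 Conclusions

Under realizability and coverage, sources that are too inaccurate to train on remain useful. They reduce the horizon that appears in the exponent of the sample complexity from $H$ to $1+\gamma\varepsilon H$, and they introduce no bias. Several questions are not settled here.

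- *The online exponent.* We do not claim that the degree $O(k^2)$ is optimal. Theorem 3 concerns independent transitions and does not apply to trajectories.
- *Computation.* Both algorithms enumerate functions and designs.
- *Weaker assumptions.* We assume exact realizability and accuracy at every state-action pair.

## References

[1] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.

[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[3] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] E. Chen, E. Zhang, J. Chai, Y. Yan. One-step Bellman alignment enables provably efficient transfer in online RL. arXiv:2601.21924, 2026.

[5] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.

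[6] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.

[7] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

[8] O. Hemo, I. Sefi, M. Mutti, A. Tamar, K. Levy. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643, 2026.

[9] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.

[10] A. Lazaric, M. Restelli. Transfer from multiple MDPs. NIPS, 2011.

[11] P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. NeurIPS, 2025.

[12] Z. Luo, G. Gan, L. W. Cong. Direct knowledge transfer for offline Q-learning. arXiv:2611.01942, 2026.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

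[14] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.

[15] A. Rakhsha, A. Wang, M. Ghavamzadeh, A.-m. Farahmand. Operator splitting value iteration. NeurIPS, 2022.

[16] A. Wagenmaker et al. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. NeurIPS, 2024.

[17] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[18] T. Xie, N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.

[19] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[20] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Analysis of the Tests

**Proof of Lemma 1.**

*A dominated measure.* Suppose first that $\varepsilon<1$. Let $\lambda,\kappa$ be given by Definition 1 for $v$, and put $\xi=\sqrt{\log(4/\eta)/(2T)}\ge1/T$. As in Maurey's empirical method, draw $T$ independent indices, each equal to $m$ with probability $\lambda_m$ and blank otherwise. Let $T_m$ be the resulting counts, and set $j=\lceil T(\kappa+\xi)\rceil$.

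Given a pair, the pool is distributed as the nonblank part of $T$ independent draws. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that their empirical distribution function is uniformly within $\xi$ of its mean, except with probability $2\exp(-2T\xi^2)$. Apply it twice, coding blanks as $2$ and then as $-2$. With probability at least $1-\eta$:

- the pool has at least $T(|\lambda|-\xi)$ values;
- each half-line $I$ contains at most $TP(v\in I)+j$ of them.

After trimming, $I$ contains at most $TP(v\in I)$ values. The number retained is at least
$$T(|\lambda|-\xi)-2j\ge T(1-\varepsilon_0-5\xi)\ge T(1-\varepsilon).$$
Let $\varrho$ be $1-\varepsilon$ times the empirical distribution of the retained values. It has mass $1-\varepsilon$ and first moment $(1-\varepsilon)\hat v^D$, and
$$\varrho(I)\le P(v\in I)\quad\text{for every half-line }I.\tag{5}$$
By Fubini's theorem, some fixed counts give these properties with probability at least $1-\eta$ under $\sigma$. Let $\chi$ indicate their failure. If $\varepsilon=1$, take any design, $\varrho=0$ and $\chi=0$.

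*Proof of (2).* When $\chi=0$, integrating (5) over upper half-lines gives $(1-\varepsilon)(\hat v^D-t)\le P(v-t)_+$. Since $u=f-Q^*$ equals $z+\gamma(1-\varepsilon)\hat v^D$, we obtain
$$(u-t)_+\le h_t+\gamma P(v-t)_+.$$
This also holds when $\chi=1$, because $u\le1$. Now use $v(x)\le u(x,\pi_f(x))$, average over $\omega$, and iterate. For the opposite sign, use $-v(x)\le-u(x,\pi^*(x))$.

*Proof of (3) and (4).* When $\chi=0$, let $\zeta$ be the law of $v$ under $P(\cdot\mid x,a)$ minus $\varrho$. This signed measure has total mass $\varepsilon$. Applying (5) to a half-line and to its complement gives $0\le\zeta(I)\le\min\{P(v\in I),\varepsilon\}$. For any $t'$, the first moment of $\zeta$ is
$$\varepsilon t'+\int_{t'}^\infty\zeta((r,\infty))\,dr-\int_{-\infty}^{t'}\zeta((-\infty,r])\,dr .$$
Also, $z-e$ equals $\gamma$ times this moment. Taking $t'=t/\beta$ proves (3). When $\chi=1$, use $|z-e|\le2$.

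Property (5) is invariant under negation, so the negated form of (3) holds too. Rearranging that form gives (4), and rearranging (3) gives the negated form of (4). ∎

We also use two standard relations, obtained by telescoping along a trajectory (see [18]):
$$\mathcal L(\pi_f)=-\mathbb E_\nu v_f+H\,\mathbb E_{d^{\pi_f}}e_f,\qquad-\mathbb E_\nu v_f\le-H\,\mathbb E_{d^{\pi^*}}e_f.\tag{6}$$

## B Analysis of OTT

### B.1 A single round

**Lemma 3.** *For every distribution $q$ on $\mathcal F$,*
$$\mathbb E_{f\sim q}\mathcal L(\pi_f)\le\tfrac34\Delta+\mathbb E_{f\sim q}\ell_q(f)-\ell_q(Q^*).$$

**Proof.** Throughout, $f_1,f_2,\dots$ are independent draws from $q$, independent of the episode. Put $\bar{\mathcal E}=\mathbb E_{f\sim q}\mathcal E_q(f)$.

*Decoupling.* Let $\sigma_j$ be the law of $(x_j,a_j)$, and let $\sigma_j^f$ be its law when $\phi_j$ is forced to equal $f$. Given the stage lengths, the recorded pair occurs at a fixed time under some policy. Assumption 1 therefore gives $\sigma^f_j\le C\bar\mu_j$, where $\bar\mu_j$ is a mixture of the $\mu_i$ that does not depend on $f$.

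Given the past, $\phi_j=f$ has probability at most $N^jq(f)$. Hence
$$\Pr(\phi_j=f,\ (x_j,a_j)=\cdot)\le N^jq(f)\,\sigma_j^f(\cdot)\le CN^jq(f)\,\bar\mu_j(\cdot).\tag{7}$$

Consider any functions $F_f(x,a,\omega)\in[0,2]$. Under $q\otimes\bar\mu_j$, exchangeability shows that $F_f>\max_{i\le m}F_{f_i}$ has probability at most $1/(m+1)$. Evaluating at $(x_j,a_j,\omega_j)$, we deduce from (7) that
$$\mathbb EF_{\phi_j}\le\mathbb E\max_{i\le m}F_{f_i}+2CN^j/m.\tag{8}$$

*Overestimation.* For each $f$, apply Lemma 1 to the uniform mixture of the $2k$ laws $\sigma_j,\sigma_j^f$. This gives $z_f$, $\chi_f$ and $h_{f,t}$, and $\chi_f$ has mean at most $2k\eta$ under each of these laws. Define
$$A_j=\mathbb E\max_{i\le N^j}\big(v_{f_i}(y_j)-t_j\big)_+\quad(j\le k),\qquad B_j=\mathbb E\,h_{\phi_j,t_j}(x_j,a_j,\omega_j)\quad(j<k).$$
Since $t_k\ge1$, we have $A_k=0$. Since $\phi_j$ maximizes $v_f(y_j)$ among $N^j$ draws, (2) gives $A_j\le HB_j$.

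To bound $B_j$, let $m=N^{j+1}$. Let $w_i$ indicate that $i$ is the first maximizer of $z_{f_1},\dots,z_{f_m}$ and that $z_{f_i}>ct_j$. By (3),
$$\max_{i\le m}(z_{f_i}-ct_j)_+=\sum_iw_i(z_{f_i}-ct_j)\le\sum_iw_ie_{f_i}+P\max_{i\le m}(v_{f_i}-t_{j+1})_++2\sum_i\chi_{f_i}.$$
Given $f_1,\dots,f_m$, each $w_i$ belongs to $\mathcal W$, because $Q^*\in\mathcal F$. The right side thus has mean at most $m\bar{\mathcal E}+A_{j+1}+4mk\eta$. By (7), we also have $\mathbb E\chi_{\phi_j}\le2kN^j\eta$. Applying (8) to $F_f=(z_f-ct_j)_+$ yields
$$B_j\le A_{j+1}+\rho,\qquad\rho=2C/N+N^k(\bar{\mathcal E}+8k\eta).$$
Backward induction gives
$$A_j\le HB_j\le kH^k\rho\qquad(j<k).\tag{9}$$

*Underestimation.* For $j=0,1$, let $U_j=\mathbb E(-v_{f_1}(y_j)-t_j)_+$. Put $\bar\Gamma=\mathbb E_{f\sim q}\Gamma_q(f,Q^*)$. By definition, $\bar\Gamma\le A_0+A_1-U_0-U_1$. Therefore
$$U_0+U_1\le2kH^k\rho-\bar\Gamma.\tag{10}$$

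*The loss.* The function $\phi_0$ has law $q$ and is independent of $y_0$. By (6) and (4),
$$\mathbb E_{f\sim q}\mathcal L(\pi_f)\le t_0+U_0+2Hct_0+HB_0+H\,\mathbb E\big[P(-v_{\phi_0}-t_1)_+(x_0,a_0)\big].$$
By (8) with $m=G$, the last term is at most $HGU_1+\Delta/8$. Moreover, $t_0\le Hct_0=\Delta/8$. Using (9) and (10),
$$\mathbb E_{f\sim q}\mathcal L(\pi_f)\le\tfrac12\Delta+S\rho-HG\bar\Gamma\le\tfrac34\Delta+\Lambda\bar{\mathcal E}-HG\bar\Gamma.$$
Finally, $\Gamma_q$ is antisymmetric, so $\mathbb E_{f\sim q}\ell_q(f)=\Lambda\bar{\mathcal E}$. Since $\mathcal E_q(Q^*)=0$, we have $\ell_q(Q^*)=HG\bar\Gamma$. ∎

### B.2 Proof of Theorem 1

Because $HG\le\Lambda$, the losses $\hat\ell_i$ lie in an interval of length $5\Lambda$. For any such sequence, exponential weights with its standard learning rate has average regret at most $5\Lambda\sqrt{\log|\mathcal F|/(2n_1)}$ [3, Theorem 2.2]. Choose $n_1=O(\Lambda^2\Delta^{-2}\log|\mathcal F|)$ to make this at most $\Delta/8$.

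By Hoeffding's inequality, applied conditionally in each round, we can choose
$$n_0=O\big(\Lambda^2\Delta^{-2}\log(kn_1|\mathcal F|^2|\mathcal W|/\delta)\big)$$
so that all sample means are within $\Delta/(32\Lambda)$ of their expectations with probability at least $1-\delta$. On that event, $|\hat\ell_i-\ell_{q_i}|\le\Delta/16$ for all $i$. Averaging Lemma 3 over the rounds gives
$$\mathcal L(\hat\pi)\le\tfrac34\Delta+\tfrac18\Delta+\tfrac18\Delta=\Delta.$$
The bound on $n_0n_1$ follows from $\log|\mathcal W|=O(N^k\log(|\mathcal F||\mathcal D|))$ and $N^k\le\Lambda\le H^{O(k^2)}(2kC/\Delta)^{O(k)}$. ∎

## C Analysis of TTT

**Proof of Theorem 2.** Let $\iota=\log(4nT|\mathcal F|^2|\mathcal D|/\delta)$ and $\alpha=\iota/n$. For each $f$, apply Lemma 1 with $\sigma=\mu$ and $\eta=1/n\le\alpha$. For either sign of $(v,e,z)$, define
$$\Psi(t)=\mathbb E_\mu h_t,\qquad A=\max_{0\le t\le1}t^{p-1}\Psi(t).$$
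Fix a maximizer $t_*\in(0,1]$. Let $E=\{z>ct_*\}$, and let $m$ be its probability. These objects depend on $f$ and the sign, but not on the data.

*Estimation error.* Given the observed pairs and the auxiliary samples, TTT considers at most $nT|\mathcal F|^2|\mathcal D|$ sets. By Hoeffding's inequality, the score of $Q^*$, and hence that of $\hat f$, is at most $\sqrt{2\iota}$ with probability at least $1-\delta/2$.

Let $I$ be the set of samples in $E$. With probability at least $1-\delta/2$, Bernstein's inequality gives, for all $f$ and both signs,
$$|I|\le2mn+2\iota,\qquad\mathbb E_\mu[\mathbf 1_Ee]\le\frac1n\Big|\sum_{l\in I}\mathrm{td}_l(f)\Big|+\sqrt{2m\alpha}+\tfrac43\alpha .$$
The set $I$ is either empty or one of the tests. From now on take $f=\hat f$. For both signs,
$$\mathbb E_\mu[\mathbf 1_Ee]\le4\sqrt{m\alpha}+4\alpha.\tag{11}$$

*A maximal inequality.* Let $0<t<r\le1$. Run $\pi_b$, and let $\tau$ be the first time that $v(x_\tau)>r$. Consider the policy that switches at time $\tau$ to $\pi_f$, or to $\pi^*$ for the negative sign. Applying (2) at $x_\tau$, and Assumption 2 to this policy, gives
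$$(r-t)\,\mathbb E\gamma^\tau\le CH\,\Psi(t).$$
Since $\mu=d^{\pi_b}$,
$$\gamma\,\mathbb E_\mu\min\{P(v>r),\varepsilon\}=(1-\gamma)\,\mathbb E\sum_{i\ge0}\gamma^{i+1}\min\{P(v>r\mid x_i,a_i),\varepsilon\}.$$
In the sum, the terms with $i<\tau$ contribute at most $\sum_i\gamma^{i+1}\Pr(\tau=i+1)\le\mathbb E\gamma^\tau$. The other terms contribute at most $\gamma\varepsilon H\,\mathbb E\gamma^\tau$. The left side is therefore at most
$$c\,\mathbb E\gamma^\tau\le\frac{\Theta\,\Psi(t)}{r-t}.$$
It vanishes for $r>1$. Take $t=(1-1/p)r$ and integrate over $r$. Since $(1-1/p)^{-p}\le4$, we obtain
$$\mathbb E_\mu L_{t'}(v)\le4\Theta A\,(t')^{1-p}\qquad\text{for every }t'>0.\tag{12}$$

*Closing the recursion.* Apply (3) at $(1-1/p)t_*$ and integrate over $E$. Using (11), (12) and $4(1-1/p)^{1-p}\le11$,
$$\Psi(t_*)\le4\sqrt{m\alpha}-\frac{ct_*m}{p}+8\alpha+11\,\Theta\beta^{p-1}A\,t_*^{1-p}.$$
The first two terms sum to at most $4p\alpha/(ct_*)$. The definition of $p$ gives $11\Theta\beta^{p-1}\le1/2$. Multiplying by $t_*^{p-1}$ and using $p\ge2$, we find for both signs that
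$$A\le\bar A:=16p\alpha/c.$$

*The loss.* By (4), (12) and Assumption 2, every policy $\pi$ and every $t\in(0,1]$ satisfy
$$|\mathbb E_{d^\pi}e_f|\le2ct+2C\bar A\,t^{1-p}.$$
Choose $t=(C\bar A/c)^{1/p}$. If $t\le1$, then (6) gives $\mathcal L(\hat\pi)\le8Hct$. If $t>1$, the same bound is trivial. The theorem follows from $1/c\le H$ and $8(16p)^{1/p}\le46$. ∎

## D Analysis of the Lower Bounds

### D.1 Proof of Lemma 2

Take an MDP with discount $\beta$, kernel $\tilde P$ and reward $r$. Define its *slowed* version to have discount $\gamma$, reward $cr$ and kernel $(1-\varepsilon)P_2+\varepsilon\tilde P$, where $P_2$ leaves the state unchanged. The source $P_2$ is $\varepsilon$-accurate. By substitution in the Bellman equation, the slowed optimal function is $cQ^*+(1-c)V^*$. We map each $f\in\mathcal F$ to $cf+(1-c)V_f$ accordingly.

*Policies.* A slowed policy can be run in the original MDP. Execute each proposed action with probability $c$, and otherwise report an idle step to the policy. For a history with $i$ idle steps and $l$ moves,
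$$\gamma^{i+l}(1-\varepsilon)^i\varepsilon^l=\beta^l(1-c)^ic^l.$$
Since $(1-\gamma)/c=1-\beta$, the two policies have the same normalized occupancy, and hence the same loss. Every original policy arises in this way, by repeating its action until a move occurs. Assumption 2 is therefore preserved.

*Coverability.* Given the times of the moves, the slowed pair at a fixed time has the law of the pair at a fixed time under some original policy. Averaging over these times shows that Assumption 1 is preserved.

*Data.* A slowed batch sample is simulated by rescaling the reward and replacing the next state by the current one with probability $1-\varepsilon$. A slowed episode is simulated by inserting idle steps with that probability. ∎

### D.2 Proof of Theorem 3

By the preceding proof, it suffices to treat a single task with discount $\beta$. We use rewards in $[-(1-\beta),1-\beta]$. Mapping them affinely to $[0,1-\beta]$ halves all losses. Set
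$$\alpha=\theta(1-\beta),\quad\tilde\beta=\beta(1-\alpha),\quad\tilde H=\frac1{1-\tilde\beta},\quad b=\frac{16}{C\tilde H},\quad\rho=\frac{8b\tilde\beta}{\theta}.$$
Since $1-\tilde\beta\le2(1-\beta)$, we have $\rho\le256\beta/(\theta\Theta)\le1/2$. Let $J=\lceil\log(4n)/\log(1/\rho)\rceil$.

**The base MDP.** There are two actions, *go* and *back*. The states are a root $o$, absorbing states $\oplus,\ominus$ with rewards $\pm(1-\beta)$, and a ladder of states $g_j,w_j$ for $0\le j<J$. To *exit* means to move to $\oplus$ or $\ominus$ with equal probabilities.

At the root, *go* leads to $g_0$ and *back* exits. Each ladder step exits with probability $\alpha$, an event we call a *leak*. Otherwise the step follows this table, where $g_{-1}$ means exit.

| State | Level | *go* | *back* |
|---|---|---|---|
| $g_j$ | $j$ | $w_j$ | $g_j$ |
| $w_j$ | $j+1$ | $g_{j-1}$ | $g_j$ |

On the ladder, *back* has reward $-(1-\beta)$. All remaining rewards are zero.

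The initial distribution gives mass $1/4$ to each of $o,\oplus,\ominus$. It splits the rest among the $g_j$ with masses $\nu_j\propto\rho^j$, so $\rho^j/8\le\nu_j\le\rho^j/4$. The behavior policy is uniform, except that it plays *go* at $w_j$ with probability $b$.

We use $4n^2$ disjoint copies of the ladder. The initial mass and the transition from the root are split equally among them.

**Coverage.** We count expected discounted visits. The following bounds hold in each copy after division by $4n^2$.

A trajectory enters $\{g_j,w_j\}$ at most once, at $g_j$, and does so with probability at most $4\nu_j$. Under any policy, the counts are therefore at most:

- $4\nu_j\tilde H$ at $g_j$;
- $4\nu_j\tilde\beta\tilde H$ at $(w_j,\textit{back})$;
- $4\nu_j\tilde\beta$ at $(w_j,\textit{go})$, since this pair is used at most once.

Let $G_j,W_j$ be the counts of $g_j,w_j$ under the behavior policy. Then
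$$W_j=\tilde\beta G_j/2,\qquad G_j\ge\nu_j+\tilde\beta G_j/2+\tilde\beta(1-b)W_j.$$
Since $b\le(1-\tilde\beta)/2$, we get $\nu_j\tilde H/2\le G_j\le4\nu_j\tilde H$. The occupancy ratios in the three cases above are thus at most $16$, $32$ and $16/(b\tilde H)=C$. At $o,\oplus,\ominus$ they are at most $8$, whatever the exit probabilities. This verifies Assumption 2.

Consider the data that play *go* at level $j<J$, and let $\theta_j$ be the fraction coming from $w_{j-1}$. Then $\theta_0=0$, and for $j\ge1$,
$$\theta_j\le\frac{bW_{j-1}}{G_j/2}\le\frac{8b\tilde\beta}{\rho}=\theta.$$
Call the copies of $(w_{J-1},\textit{go})$ the *signal pairs*. Their total $\mu$-mass is $(1-\beta)bW_{J-1}\le\rho^J$.

**Two realizable targets.** Define a function of the level by $h(-1)=0$, $h(J)=\alpha\beta$ and
$$h(j)=\tilde\beta\big[(1-\theta_j)h(j+1)+\theta_jh(j-2)\big],\qquad0\le j<J.$$
This system is a contraction, and its solution lies in $[0,\alpha\beta]$.

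For a ladder pair, let $m(x,a)$ be the expected value of $h$ at the next state in the base MDP, with $h=0$ at $\oplus,\ominus$. Let $\bar m(x,a)$ be the $\mu$-average of $m$ over the pairs with the same level and action. At signal pairs, set $\bar m=\alpha$ instead. Both functions lie in $[0,\alpha]$, and $\beta\bar m(x,\textit{go})$ equals $h$ at the level of $x$.

For $s\in\{-1,1\}$, modify the leak so that it leads to $\oplus$ with conditional probability
$$\frac12+s\,\frac{\bar m(x,a)-m(x,a)}{2\alpha}.$$
Ladder occupancies are unchanged. Define $f^s$ to be $\pm1$ at $\oplus,\ominus$, and set
$$f^s(x,a)=r(x,a)+s\beta\bar m(x,a)\ \text{ on the ladder},\qquad f^s(o,\textit{go})=s\beta h(0),\qquad f^s(o,\textit{back})=0.$$
Since $2\alpha\le1-\beta$, the action *go* is greedy on the ladder, so $V_{f^s}=sh$ there. The expected next value at a ladder pair is $sm+s(\bar m-m)=s\bar m$. Thus $f^s$ solves the Bellman equation of target $s$.

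Take $\mathcal F=\{f^{-1},f^1\}$. On the ladder, these functions and the rewards depend on a state only through its level.

**The gap.** The ratio $h(0)/h(J)$ is the expected $\tilde\beta$-discount at the time a walk from $0$ reaches $J$. At level $j$, the walk moves down two levels with probability $\theta_j\le\theta$, and up one level otherwise. It is killed below zero.

Couple the walk with independent Bernoulli$(\theta)$ marks so that downward moves occur only at marked times. The running averages of the marks form a reverse martingale. By Doob's inequality, they all stay at or below $2\theta$ with probability at least $1/2$. On this event, the position after $i$ steps is at least $(1-6\theta)i$. Hence
$$h(0)\ge\tfrac12\alpha\beta\,\tilde\beta^{\lceil J/(1-6\theta)\rceil}.$$
We have $\tilde\beta\ge\beta^{1+\theta}$, $\tilde\beta^3\ge\beta^3/2$ and $(1-6\theta)/(1+\theta)\ge1-7\theta$. Together with the bound on $\rho$, these give
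$$h(0)\ge\tfrac14\alpha\beta^4(4n)^{-1/p_\theta}.\tag{13}$$

**Indistinguishability.** First suppose that ladder states are reported only by their levels. Outside the signal pairs, the changes to the leak average to zero for each level and action. The two laws of one sample can therefore differ only at the signal pairs and through the occupancies of $\oplus,\ominus$. These contribute at most $\alpha\rho^J$ and $\beta\alpha\rho^J/(1-\beta)$ to the total variation distance. The sum is at most $\rho^J$, so the distance for $n$ samples is at most $1/4$.

Now name the states within each level by an independent, uniformly random permutation. The family of targets consists of all signs and permutations. Each sample involves at most one copy of the ladder, so distinct samples use distinct copies with probability at least $7/8$. On that event, the distinct observed states receive uniformly random distinct names within their levels. Within a sample, the two ladder states coincide exactly when their levels do.

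For either sign, the data are therefore within total variation $1/8$ of the same randomized function of the level data. The distance between the two data laws, averaged over permutations, is at most $1/2$.

**Conclusion.** The optimal action at the root differs between the two signs, and the wrong action costs at least $\beta h(0)/4$. By Le Cam's two-point argument, some target has expected loss at least $\beta h(0)/16$. Rescaling the rewards and applying (13) proves the theorem. ∎
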